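# On wrong limits and prescribed flows of weakly regularized forward-backward dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ and $A+B$ be maximally monotone and let $B$ be Lipschitz continuous. The Tikhonov regularized forward-backward dynamics are known to converge strongly to the zero of $A+B$ selected by the regularizer when the step size $\lambda$ is negligible against a slowly decreasing regularization parameter $\alpha$. We study how far this ratio condition can be relaxed, in continuous and discrete time, for vanishing parameters with $\int\alpha\lambda=\infty$. Some problem has a trajectory converging strongly to a wrong solution exactly when $\alpha\lambda$ is negligible against $\lambda^2$ in an integral sense. In that case, almost all trajectories of a suitable problem in $\mathbb R^3$, regularized by the identity, converge to a solution of maximal norm. If $B$ is monotone and constant on the solution set, and $A+B$ has growth of order $m+2$, we prove convergence to the selected solution whenever $\lambda^{1+2/m}/\alpha\to0$. This exponent is sharp. If $\lambda$ is nonincreasing and $\alpha/\lambda^{1+2/m}\to0$, the flow of any $C^1$ vector field preserving a compact convex set in $\mathbb R^\nu$ is followed asymptotically, after a change of time, by almost all trajectories of a problem in this class, again regularized by the identity.

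**Keywords** Monotone inclusion · Dynamical system · Forward-backward method · Iterative regularization · Counterexample

## 1 Introduction

We are concerned with the structured monotone inclusion

$$\text{Find } u^*\in H \text{ such that } 0\in(A+B)u^*, \tag{SMI}$$

in a real Hilbert space $H$. Here $A$ and $S:=A+B$ are maximally monotone, $B:H\to H$ is $L$-Lipschitz continuous with $L>0$, and $\Omega:=\operatorname{Zer}S\neq\emptyset$. A $\gamma$-strongly monotone and $K$-Lipschitz continuous regularizer $F:H\to H$ singles out one solution:

$$u^\dagger\in\Omega,\qquad \langle Fu^\dagger,w-u^\dagger\rangle\ge0\quad\forall w\in\Omega. \tag{1}$$

To compute $u^\dagger$, one uses the *flow*

$$\dot u(t)=z(t)-u(t),\qquad z(t)=J_{\lambda(t)A}\big(u(t)-\lambda(t)(Bu(t)+\alpha(t)Fu(t))\big), \tag{2}$$

where $J_{\lambda A}=(I+\lambda A)^{-1}$, or the *iteration*

$$u^{k+1}=(1-h_k)u^k+h_kz^k,\qquad z^k=J_{\lambda_kA}\big(u^k-\lambda_k(Bu^k+\alpha_kFu^k)\big), \tag{3}$$

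where $h_k\in[\underline h,\bar h]\subset(0,2)$. In all our results the parameters are positive, are continuous in the case of (2), and satisfy

$$\alpha\to0,\qquad\lambda\to0,\qquad\int_0^\infty\alpha\lambda=\infty, \tag{H}$$

with a sum in place of the integral for (3). We call such parameters a *schedule*.

Iterative regularization of variational inequalities goes back to Bakushinskii [3]. Boţ, Grad, Meier and Staudigl [6] studied (2) for co-coercive $B$. Anh and Hai [1, Theorems 3.2 and 3.3] proved strong convergence to $u^\dagger$ in the present setting, assuming a slow variation of $\alpha$ and

$$\lambda/\alpha\to0. \tag{4}$$

More recently, residual bounds of order $k^{-1/2}$ were obtained for anchored schemes with monotone $B$ and a small constant ratio $\lambda/\alpha$ [7, 8, 14].

A plane rotation shows that the iterates may be unbounded if (4) is simply dropped. That failure is visible in the residual, and it leaves open what happens to trajectories that do approach $\Omega$. For the exact evolution $-\dot u\in Su+\alpha u$, with $\alpha\to0$ and $\int\alpha=\infty$, such trajectories always converge to $u^\dagger$ [9]. We show that (2) and (3) behave very differently.

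* We characterize the schedules for which every strongly convergent trajectory, of every problem, has the limit $u^\dagger$ (Corollary 3.1). For each other schedule, the limit can be prescribed, and so can any continuum of cluster points (Theorem 3.2).
* Suppose that $B$ is monotone and constant on $\Omega$ and that $S$ has growth of order $m+2$. Then (4) can be replaced by $\lambda^{1+2/m}/\alpha\to0$, with no slow variation assumption (Theorem 3.3).
* For nonincreasing $\lambda$ and $\alpha/\lambda^{1+2/m}\to0$, problems of the same class reproduce the flow of any $C^1$ vector field preserving a finite-dimensional compact convex set (Theorem 3.4).

The counterexamples hold for regularizers of a product form, including $F=I$, and for initial points outside finitely many subspaces of codimension two. They have $B$ monotone and $A$ linear, with $A=0$ for the iteration.

Some ingredients have precedents. The drift caused by explicit steps in games is studied in [11], and motion along a manifold of minimizers driven by oscillations in [2]. Nested convex sets are used to build counterexamples in [5]. The form of Theorem 3.4 is inspired by Smale's theorem on competitive systems [12] and uses the asymptotic pseudotrajectories of [4]. Sulaver [13] gives sharp selection thresholds for a viscosity iteration in the opposite regime, where the anchor is too strong and the limit leaves the solution set. We know of no earlier criterion for wrong limits of (2) or (3), and of no earlier realization theorem for them.

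Section 2 sets up a common notation for (2) and (3) and proves four lemmas. Section 3 contains the main results, and Section 4 specializes them to concrete examples.

## 2 Preliminaries

We write $P_C$ for the projection onto a closed convex set $C$ and $d_C$ for the distance to it. We put $d:=d_\Omega$ and $R:=\|u-u^\dagger\|$. By (1),

$$\langle Fu,u-u^\dagger\rangle\ge\gamma R^2-\|Fu^\dagger\|\,d(u). \tag{5}$$

The letters $M$ and $c$, without indices, denote positive constants that may change from line to line.

We treat (2) and (3) together in the notation of time scales [10]. For the flow, let $\mathbb T=[0,\infty)$, $h=0$ and $f^\Delta=\dot f$. Differential inequalities are then meant almost everywhere, and trajectories exist globally by [1, Theorem 3.1]. For the iteration, let $\mathbb T$ consist of the times $t_k=h_0+\dots+h_{k-1}$, and put

$$h(t_k)=h_k,\qquad f^\Delta(t_k)=\frac{f(t_{k+1})-f(t_k)}{h_k},\qquad\int_{t_j}^{t_k}f=\sum_{l=j}^{k-1}h_lf(t_l).$$

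All times and intervals are taken in $\mathbb T$. Both systems now read $u^\Delta=z-u$. In both cases $f(t)-f(s)=\int_s^tf^\Delta$, and $(\log f)^\Delta\le f^\Delta/f$ for positive $f$.

**Lemma 2.1** *Let $f:\mathbb T\to[-\infty,\infty)$ be continuous and $g\ge0$ locally integrable. Let $s_0\le t$, $\ell\in\mathbb R$ and $\beta,\delta\ge0$. Assume that*

*(i) $f(s+h(s))\le\ell+\delta$ whenever $s\in[s_0,t)$ and $f(s)\le\ell$;*

*(ii) $f(t)\le f(s)+\beta-\int_s^tg$ whenever $s\in[s_0,t]$ and $f>\ell$ on $[s,t]$.*

*Then $f(t)\le\beta+\max\{\ell+\delta,\ f(s_0)-\int_{s_0}^tg\}$.*

*Proof* We may assume $f(t)>\ell$. If $f>\ell$ on $[s_0,t]$, use (ii) with $s=s_0$. Otherwise let $s'$ be the last time in $[s_0,t]$ with $f(s')\le\ell$. Use (ii) with $s=s'+h(s')$ for the iteration, and with $s\downarrow s'$ for the flow. ∎

For $w\in H$, put $E(w):=\langle u^\Delta,u-w\rangle+\frac h2\|u^\Delta\|^2$. This is $(\frac12\|u-w\|^2)^\Delta$ with $w$ held fixed.

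**Lemma 2.2** *The vector $v:=(u-z)/\lambda+Bz-Bu-\alpha Fu$ belongs to $Sz$, and*

$$E(w)=-\Big(1-\frac h2\Big)\|u^\Delta\|^2-\lambda\langle v+Bu-Bz+\alpha Fu,z-w\rangle. \tag{6}$$

*If $\lambda L\le(2-\bar h)/4$ and $w^*\in Sw$, then*

$$E(w)\le-\lambda\langle\alpha Fu+w^*,u-w\rangle+\frac{\lambda^2}{2-\bar h}\big(L\|u-w\|+\|\alpha Fu+w^*\|\big)^2. \tag{7}$$

*Proof* The first two claims follow from the definition of $z$ and from $z=u+u^\Delta$. Using $\langle v-w^*,z-w\rangle\ge0$ and $\|Bu-Bz\|\le L\|u^\Delta\|$ in (6), we get

$$E(w)+\lambda\langle\alpha Fu+w^*,u-w\rangle\le-\frac{2-\bar h}4\|u^\Delta\|^2+\lambda\|u^\Delta\|\big(L\|u-w\|+\|\alpha Fu+w^*\|\big).$$

Maximizing over $\|u^\Delta\|$ gives (7). ∎

All our examples have a common form. Let $H$ be the product of a real Hilbert space $Y$ and finitely many copies of $\mathbb C=\mathbb R^2$, with points $u=(y,x)$. Given a monotone and Lipschitz continuous $Q:H\to H$, the associated *model problem* is

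$$Au=(0,-i\omega x),\qquad Bu=(0,i(1+\omega)x)+Qu,$$

where $\omega=1$ for the flow and $\omega=0$ for the iteration. The operators $A$, $B$ and $Su=(0,ix)+Qu$ are monotone and continuous, hence maximally monotone. A *product regularizer* is an operator $F(y,x)=(F_0y,x)$, with $F_0$ strongly monotone and Lipschitz continuous.

For these data, and for each coordinate $x_j\ne0$, a direct computation gives

$$y^\Delta=-\lambda\big((Qu)_y+\alpha F_0y\big),\qquad x_j^\Delta=-\frac{\lambda(i+\mu_j)}{1-i\omega\lambda}\,x_j,\qquad\mu_j:=\alpha+\frac{(Qu)_{x_j}}{x_j}. \tag{8}$$

Put $\kappa=\kappa_0=1$ for the flow, and $\kappa=h/2$, $\kappa_0=\underline h/2$ for the iteration.

**Lemma 2.3** *Suppose that $|\mu_j|\le M$ and $|\operatorname{Im}\mu_j|\le\frac12$ whenever $x_j\neq0$, and that all $x_j(0)\ne0$. Then no $x_j$ ever vanishes. For $t\ge T_0$ and suitable branches of the logarithm,*

$$(\log x_j)^\Delta=-i\lambda+\kappa\lambda^2-\lambda\mu_j+O(\lambda^3+\lambda^2|\mu_j|),$$

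$$(\log x_j-\log x_l)^\Delta=-\lambda(\mu_j-\mu_l)(1+O(\lambda)).$$

*The time $T_0$ and the implied constants depend only on $M$ and the schedule.*

*Proof* For the flow, $x_j$ solves a linear equation with a bounded coefficient. For the iteration, it is multiplied at each step by $1-h\lambda(i+\mu_j)$, which has nonzero imaginary part. Thus $x_j\ne0$.

For small $\lambda$ we have $(\log x_j)^\Delta=\Theta(\mu_j)$, where, respectively,

$$\Theta(\mu)=-\frac{\lambda(i+\mu)}{1-i\lambda}\qquad\text{or}\qquad\Theta(\mu)=\frac1h\operatorname{Log}\big(1-h\lambda(i+\mu)\big).$$

In both cases $\Theta(0)=-i\lambda+\kappa\lambda^2+O(\lambda^3)$, and $\Theta'=-\lambda(1+O(\lambda))$ on the disc $|\mu|\le M$. ∎

**Lemma 2.4** *Let $y^\Delta=-\lambda\big(\sum_na_n(y-b_n)+e\big)$, where the $a_n\ge0$ are summable, the $b_n$ are bounded, and $h\lambda\sum a_n\le1$. If $\psi$ is convex and $1$-Lipschitz continuous, then*

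$$\psi(y)^\Delta\le\lambda\sum_na_n\big(\psi(b_n)-\psi(y)\big)+\lambda\|e\|.$$

*Proof* The point $y+hy^\Delta+h\lambda e$ is a convex combination of $y$ and the $b_n$, so Jensen's inequality applies. For the flow, argue with a small $h>0$ and let $h\downarrow0$. ∎

## 3 Selection by the regularized forward-backward dynamics

### 3.1 Schedules that exclude wrong limits

We consider two conditions on a schedule.

**(C1)** There is $M_0$ such that $\int_s^t\lambda^2\le M_0\big(1+\int_s^t\alpha\lambda\big)$ for all $t\ge s$.

**(C2)** For each $\varepsilon>0$ there is $T$ such that $\int_s^t\alpha\lambda\le\varepsilon\big(1+\int_s^t\lambda^2\big)$ for all $t\ge s\ge T$.

Condition (C1) holds if $\lambda/\alpha$ is bounded, and (C2) holds if $\lambda/\alpha\to\infty$. By (H), condition (C2) implies $\int_0^\infty\lambda^2=\infty$.

**Theorem 3.1** *Let $u$ be a trajectory of (2) or (3).*

*(i) If $u(t)\to p$ strongly, then $p\in\Omega$. If moreover $p\ne u^\dagger$, then (C2) holds.*

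*(ii) If (C1) holds and $d(u(t))\to0$, then $u(t)\to u^\dagger$ strongly.*

*Proof* (i) If $p\notin\Omega$, the maximality of $S$ gives $w$ and $w^*\in Sw$ with $\langle w^*,p-w\rangle>0$. By (7), $E(w)\le-c\lambda$ for large $t$. This is impossible because $\int_0^\infty\lambda=\infty$.

Now let $e:=p-u^\dagger\neq0$, so that $\langle Fp,e\rangle\ge\gamma\|e\|^2$ by (5). Fix $\sigma\in(0,1)$, and apply (7) with $w=p-\sigma e\in\Omega$ and $w^*=0$. Since $u-w\to\sigma e$, for large $t$ we have

$$E(w)\le\sigma\|e\|^2\Big(-\frac\gamma2\alpha\lambda+\frac{2L^2\sigma}{2-\bar h}\lambda^2\Big).$$

Therefore

$$\frac\gamma2\int_s^t\alpha\lambda\le\frac{2L^2\sigma}{2-\bar h}\int_s^t\lambda^2+\frac{\|u(s)-w\|^2-\|u(t)-w\|^2}{2\sigma\|e\|^2}.$$

The last term tends to zero as $s\to\infty$, uniformly in $t\ge s$. Since $\sigma$ is arbitrary, (C2) follows.

(ii) Fix $\sigma\in(0,1)$ with $4L^2\sigma M_0/(2-\bar h)\le\min\{1,\gamma/4\}$, and define

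$$V:=\min_{w\in\Omega}\Big\{\frac12\|u-w\|^2+\frac{\sigma}{2(1-\sigma)}\|w-u^\dagger\|^2\Big\}.$$

The minimizer is $w=P_\Omega(u-\sigma(u-u^\dagger))$. Hence $u-w=\sigma(u-u^\dagger)+e$ with $\|e\|\le(1-\sigma)d(u)$, and

$$\sigma R^2\le2V=\sigma R^2+\frac{\|e\|^2}{1-\sigma}\le\sigma R^2+d(u)^2.$$

Keeping $w$ as a competitor at later times shows that $V^\Delta\le E(w)$.

Fix $\eta>0$ and consider only large times, at which $d(u)^2\le\sigma\eta^2$. If $V>\sigma\eta^2$, then $R>\eta$ and $V\le\sigma R^2\le2V$. At such times $\|Fu\|=O(R)$ and $d(u)=o(R)$, so (5) and (7) yield

$$V^\Delta\le-\frac{\gamma\sigma}2\alpha\lambda R^2+\frac{2L^2\sigma^2}{2-\bar h}\lambda^2R^2\le\Big(-\frac\gamma2\alpha\lambda+\frac{4L^2\sigma}{2-\bar h}\lambda^2\Big)V.$$

By (C1), on every interval $[s,t]$ of such times,

$$\log V(t)\le\log V(s)+1-\frac\gamma4\int_s^t\alpha\lambda.$$

At the times when $V\le\sigma\eta^2$, the point $u$ lies in a fixed bounded set, and (7) gives $V^\Delta\le o(1)$. Lemma 2.1, applied to $\log V$ with $\beta=\delta=1$, gives $\limsup V\le8\sigma\eta^2$. Thus $V\to0$, and so $R\to0$. ∎

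### 3.2 Trajectories with prescribed limits

The next theorem is a converse to Theorem 3.1 (i). The term $\kappa\lambda^2$ in Lemma 2.3 sustains a small rotation in the variable $x$. We damp this rotation by penalizing a sequence of ever thinner ellipsoids, and the same penalties pull $y$ to the centres of the ellipsoids.

**Theorem 3.2** *Fix a schedule satisfying (C2). Let $C\subset Y$ be bounded, closed and convex, and let $p_n\in C$ satisfy $\|p_{n+1}-p_n\|\to0$. Then there are a model problem on $Y\times\mathbb C$, with $\Omega=C\times\{0\}$ and $L\le4$, and times $T_n\uparrow\infty$, such that*

$$\lim_{n\to\infty}\ \sup_{t\in[T_n,T_{n+1}]}\|u(t)-(p_n,0)\|=0$$

*for every product regularizer and every initial point with $x(0)\ne0$. The operator $Q$ is the gradient of a convex function of $(y,\operatorname{Re}x)$.*

*Proof* After a dilation of $H$, we may assume that $\operatorname{diam}C<\frac12$. Put $x'=\operatorname{Re}x$, $\rho_n=\exp(-4n)$ and

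$$\Psi(y,x')=\frac12d_C(y)^2+\frac12\sum_{n\ge1}c_n(q_n-1)_+^2,\qquad q_n=\Big(\|y-p_n\|^2+\frac{x'^2}{\rho_n^2}\Big)^{1/2}.$$

The numbers $0<c_n\le2^{-n}\rho_n^2$ will be chosen below.

The function $\frac12(q_n-1)_+^2$ is half the squared distance to the unit ball, composed with an affine map. It is convex and has a $\rho_n^{-2}$-Lipschitz gradient. Thus $Q:=\nabla\Psi$ is monotone and $2$-Lipschitz continuous, and $L\le4$. Explicitly,

$$Qu=\Big(y-P_Cy+\sum_na_n(y-p_n),\ Dx'\Big),\qquad a_n=c_n\Big(1-\frac1{q_n}\Big)_+,\qquad D=\sum_n\frac{a_n}{\rho_n^2}\in[0,1].$$

The equation $ix+Dx'=0$ forces $x=0$, and $(y,0)$ minimizes $\Psi$ exactly when $y\in C$. Hence $\Omega=C\times\{0\}$.

Write $\log x=\xi+i\theta$. In (8) we have $\mu=\alpha+D\cos\theta\exp(-i\theta)$. Lemma 2.3 provides $T_0$ and $M_1$, depending only on the schedule, such that for $t\ge T_0$

$$\frac{\kappa_0}2\lambda^2-2\lambda(\alpha+D)\le\xi^\Delta\le M_1\lambda^2-\lambda D\cos^2\theta,\qquad|\xi^\Delta|\le\frac12,\qquad\frac\lambda3\le-\theta^\Delta\le2\lambda. \tag{9}$$

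Given $T_{n-1}$, define

$$c_n=2^{-n}\rho_n^2\Big(1+\int_0^{T_{n-1}}\lambda\Big)^{-1}. \tag{10}$$

Using (C2), choose $T_n'\ge T_{n-1}+1$ and then $T_n>T_n'$ such that

$$\lambda(s)\le\frac{c_n}n,\qquad\int_s^t\alpha\lambda\le\rho_n^3\Big(1+\int_s^t\lambda^2\Big)\qquad\forall\,t\ge s\ge T_n', \tag{11}$$

$$\int_{T_n'}^{T_n}\lambda^2\ge nT_n'+\rho_n^{-3}. \tag{12}$$

This completes the construction.

Fix a product regularizer and a trajectory with $x(0)\neq0$. For large $t$, Lemma 2.4 gives

$$d_C(y)^\Delta\le-\lambda d_C(y)+M\alpha\lambda(1+d_C(y)),$$

so $d_C(y)\to0$ by Lemma 2.1. Consequently, for large $t$ we have $\|y-p_k\|\le\frac12$ for all $k$, and

$$\xi\le-4k-1\quad\Longrightarrow\quad a_k=0. \tag{13}$$

Also $|\xi(t)|\le t$ for large $t$, by (9). In what follows, $n$ is sufficiently large.

*Step 1: an upper bound for $\xi$.* Let $g(\theta)=(\cos^2\theta-\frac25)_+$. This function is $\pi$-periodic and $1$-Lipschitz continuous, with mean $\bar g\in(0,1)$. By (9),

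$$2\int_s^t\lambda g(\theta)\ge\int_s^tg(\theta)|\theta^\Delta|\ge\frac{\bar g}3\int_s^t\lambda-\pi-4\int_s^t\lambda^2.$$

The last term bounds the error of the Riemann sum in the discrete case.

If $\xi>1-4n$, then $q_n\ge\frac52|\cos\theta|$, and so $D\cos^2\theta\ge c_ng(\theta)$. On an interval $[s,t]\subset[T_n',\infty)$ where $\xi>1-4n$, we infer from (9) and $c_n\ge n\lambda$ that

$$\xi(t)-\xi(s)\le1+(M_1+2)\int_s^t\lambda^2-\frac{c_n\bar g}6\int_s^t\lambda\le1-\int_s^t\lambda^2.$$

Lemma 2.1 with $s_0=T_n'$ and $\beta=\delta=1$, together with (12), gives

$$\xi(t)\le3-4n\qquad\forall t\ge T_n. \tag{14}$$

By (13), all $a_k$ with $k<n$ vanish from time $T_n$ on.

*Step 2: a lower bound for $\xi$.* Put $\hat a=\sum_{k\le n+2}a_k$ and $\tilde D=\sum_{k\ge n+3}a_k\rho_k^{-2}$. By (10), $\int_0^{T_{n+2}}\lambda\tilde D\le2^{-n}$. Hence (9) and (11) give

$$\xi(t)-\xi(s)\ge\frac{\kappa_0}4\int_s^t\lambda^2-1-\frac2{\rho_{n+2}^2}\int_s^t\lambda\hat a\qquad(T_n'\le s\le t\le T_{n+2}). \tag{15}$$

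By (13), $\hat a=0$ when $\xi<-4n-9$. Applying Lemma 2.1 to $-\xi$, again with $s_0=T_n'$ and $\beta=\delta=1$, and using (12), we obtain $\xi\ge-4n-11$ on $[T_n,T_{n+2}]$. Thus $\xi$ varies by at most $14$ on this interval, and (15) implies

$$\int_s^t\lambda\hat a\ge\rho_{n+2}^2\Big(\frac{\kappa_0}8\int_s^t\lambda^2-8\Big)\qquad(T_n\le s\le t\le T_{n+2}). \tag{16}$$

*Step 3: the motion of $y$.* Fix $\varepsilon>0$ and put $f=\|y-p_n\|$. On $[T_n,T_{n+2}]$ we have $\hat a=a_n+a_{n+1}+a_{n+2}$, and $p_{n+1},p_{n+2}$ lie within $\varepsilon$ of $p_n$. Moreover, $\|P_Cy-p_n\|\le f$. When $f>2\varepsilon$, Lemma 2.4 therefore gives

$$f^\Delta\le-\varepsilon\lambda\hat a+\lambda\tilde D+M\alpha\lambda.$$

We now use (11), (16) and $\rho_n^3=o(\rho_{n+2}^2)$. On every subinterval where $f>2\varepsilon$, they yield

$$f(t)-f(s)\le\varepsilon-\rho_n^3\int_s^t\lambda^2.$$

By (12), $\rho_n^3\int_{T_n}^{T_{n+1}}\lambda^2\ge1\ge f(T_n)$. Since $y^\Delta\to0$, Lemma 2.1 applies with $\beta=\delta=\varepsilon$ and gives $f\le4\varepsilon$ on $[T_{n+1},T_{n+2}]$. Together with (14) and $\|p_{n+1}-p_n\|\to0$, this proves the theorem. ∎

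**Corollary 3.1** *For a schedule of (2) or (3), the following are equivalent.*

*(a) For all $H,A,B,F$ as in Section 1, every strongly convergent trajectory has the limit $u^\dagger$.*

*(b) The same holds for all model problems in $\mathbb R^3$ with $F=I$.*

*(c) Condition (C2) fails.*

*Proof* Theorem 3.1 (i) shows that (c) implies (a), and (a) contains (b). If (C2) holds, apply Theorem 3.2 with $C=[-1,1]$ and $p_n\equiv1$. For $F=I$ we have $u^\dagger=0$, whereas every trajectory starting off the $y$-axis converges to $(1,0,0)$. ∎

**Remark 3.1** Let $\Gamma\subset C$ be nonempty, compact and connected. For each $j$, it contains a finite $1/j$-dense chain with steps at most $1/j$, starting at any given point. Concatenating such chains in Theorem 3.2 makes $\Gamma\times\{0\}$ the set of cluster points of every trajectory with $x(0)\ne0$.

**Remark 3.2** For the flow, a nonzero $A$ is necessary. If $A=0$, then $E(u^\dagger)\le-\alpha\lambda\langle Fu,u-u^\dagger\rangle$, and (5) and (H) rule out a wrong limit.

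### 3.3 The sharp exponent under a growth condition

For $m>0$, we say that $S$ has *growth of order $m+2$* if there is $\rho>0$ such that

$$\langle v,z-w\rangle\ge\rho\min\{d(z)^2,d(z)^{m+2}\}\qquad\forall\,z\in H,\ v\in Sz,\ w\in\Omega. \tag{G$_m$}$$

This is weaker than the strong pseudomonotonicity used in [1, Corollary 3.1], and it allows several solutions.

**Theorem 3.3** *Suppose that $(\mathrm G_m)$ holds and that $B$ is monotone and constant on $\Omega$, as is automatic when $A=0$. If $\lambda^{1+2/m}/\alpha\to0$, then every trajectory of (2) or (3) converges strongly to $u^\dagger$.*

*Proof* Put $V=\frac12(R^2+d(u)^2)$, $w=P_\Omega u$, $N=\|u^\Delta\|$ and $r=d(z)$. Then $V\le R^2$, $d(u)\le r+N$ and $V^\Delta\le E(u^\dagger)+E(w)$.

Let $v$ be as in Lemma 2.2. We have $v-Bz\in Az$, $-Bu^\dagger\in Au^\dagger$ and $Bu^\dagger=Bw$. The monotonicity of $A$ and $B$ gives

$$\langle v+Bu-Bz,z-u^\dagger\rangle\ge\langle Bu-Bu^\dagger,z-u\rangle\ge-LN\,d(u).$$

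With $\psi(r)=\rho\min\{r^2,r^{m+2}\}$, condition $(\mathrm G_m)$ gives

$$\langle v+Bu-Bz,z-w\rangle\ge\psi(r)-LN(d(u)+N).$$

We insert both bounds into (6), and use (5) and $\|Fu\|\le M(1+R)$:

$$V^\Delta\le-(2-\bar h)N^2+M\lambda N(r+N)-\lambda\psi(r)-\gamma\alpha\lambda R^2+M\alpha\lambda(1+R)(r+N).$$

For large $t$, Young's inequality yields

$$V^\Delta\le-\frac\gamma2\alpha\lambda R^2+\lambda\big[M(\lambda+\alpha)r^2+M\alpha r-\psi(r)\big]+M\alpha^2\lambda^2.$$

The bracket is negative for $r\ge1$ and large $t$. For $r\le1$, it is at most a constant multiple of

$$(\lambda+\alpha)^{1+2/m}+\alpha^{(m+2)/(m+1)}=o(\alpha).$$

Thus $V^\Delta\le-\frac\gamma2\alpha\lambda V+o(\alpha\lambda)$, and $V\to0$ by Lemma 2.1 and (H). ∎

On the other side of this threshold, the motion along the solution set can be prescribed. We couple $y$ to several rotations whose pulls cancel once their amplitudes synchronize. A small perturbation, which preserves monotonicity, then determines the motion.

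**Theorem 3.4** *Let $m>0$ and let $C\subset\mathbb R^\nu$ be nonempty, compact and convex. Let $X$ be a $C^1$ vector field on $\mathbb R^\nu$ whose flow $\varphi$ leaves $C$ forward invariant. There is a model problem on $\mathbb R^\nu\times\mathbb C^{\nu+1}$, independent of the schedule, with the following properties.*

*(i) $\Omega=C\times\{0\}$, $B=0$ on $\Omega$, and $(\mathrm G_m)$ holds.*

*(ii) Let $\lambda$ be nonincreasing, let $\alpha/\lambda^{1+2/m}\to0$, and let $F$ be a product regularizer. For every trajectory with all $x_j(0)\ne0$, there is a nondecreasing function $\tau$ on $\mathbb T$, with $\tau\to\infty$ and $\tau^\Delta\to0$, such that for every $T>0$*

$$\lim_{s\to\infty}\ \sup_{t\ge s,\ \tau(t)-\tau(s)\le T}\big\|u(t)-\big(\varphi_{\tau(t)-\tau(s)}(P_Cy(s)),0\big)\big\|=0. \tag{17}$$

*Proof* After a translation in $y$ and a dilation, we may assume that $C$ contains $0$ and lies in the unit ball. For $\|y\|\le4$, put

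$$W_j(y)=5+y_j\quad(1\le j\le\nu),\qquad W_0(y)=\Big(82\nu-\sum_{j=1}^\nu W_j(y)^2\Big)^{1/2}.$$

All these functions are at least $1$, the Hessian of $W_0$ is negative definite, and

$$\sum_{j=0}^\nu W_j\nabla W_j=0. \tag{18}$$

For $x=(x_0,\dots,x_\nu)$, let $r_j=|x_j|$, $\sigma_j=r_j/W_j(y)$ and

$$\Phi=\sum_{j=0}^\nu\Phi_j,\qquad\Phi_j=\frac{r_j^{m+2}}{(m+2)W_j^m},\qquad Z(u)=\big(\sigma_0^{m+2}X(y),0\big).$$

For $W,r>0$, the function $r^{m+2}W^{-m}$ has a positive definite Hessian, a positive derivative in $r$ and a negative derivative in $W$. Hence each $\Phi_j$ is convex, and it is $C^2$ because $m>0$. By the chain rule, the Hessian of $\Phi_0$ in $(y,x_0)$ is positive definite where $r_0=1$.

Compactness and homogeneity in $x_0$ now give, for every direction $k=(\eta,\zeta_0,\dots,\zeta_\nu)$,

$$\langle\nabla^2\Phi\,k,k\rangle\ge c\big(r_0^m|\zeta_0|^2+r_0^{m+2}\|\eta\|^2\big),$$

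$$|\langle Z'k,k\rangle|\le M\big(r_0^{m+1}|\zeta_0|\|\eta\|+r_0^{m+2}\|\eta\|^2\big).$$

We can therefore fix $\varepsilon_0>0$ such that $\frac12\nabla\Phi-\varepsilon_0Z$ is monotone on the ball $\|u\|\le4$. Put $Q_0=\nabla\Phi-\varepsilon_0Z$.

Let $\chi:H\to[0,1]$ be smooth, equal to $1$ for $\|u\|\le3$, and supported in $\|u\|<4$. Let $\Pi u=(1-2/\|u\|)_+u$. This operator is monotone, and its Jacobian is at least $\frac13I$ for $\|u\|\ge3$. With $M_2=3\operatorname{Lip}(\chi Q_0)$, the Jacobian of $\chi Q_0+M_2\Pi$ has a positive semidefinite symmetric part almost everywhere. Consequently,

$$Qu:=(y-P_Cy,0)+(\chi Q_0+M_2\Pi)u+\Pi u$$

is a sum of three monotone Lipschitz operators, each vanishing on $C\times\{0\}$.

Let $w\in C\times\{0\}$. If $\|u\|\ge3$, then $\langle Su,u-w\rangle\ge\langle\Pi u,u-w\rangle\ge\|u\|^2/9$. If $\|u\|\le3$, then

$$\langle Su,u-w\rangle\ge d_C(y)^2+\tfrac12\langle\nabla\Phi(u),u-w\rangle\ge d_C(y)^2+\tfrac12\Phi(u)\ge c\operatorname{dist}(u,C\times\{0\})^{m+2}.$$

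This proves (i). We prove (ii) in four steps.

*Step 1: approach to $\Omega$.* In (8) we have $\mu_j=\alpha+D_j$, where

$$D_j=\chi\sigma_j^m+(M_2+1)(1-2/\|u\|)_+.$$

These numbers are real and bounded, and $D_j\ge c\min\{r_j,1\}^m$. Since $\alpha=o(\lambda)$, Lemmas 2.3 and 2.4 give

$$\frac{\kappa_0}2\lambda^2-2\lambda D_j\le(\log r_j)^\Delta\le2\lambda^2-\frac12\lambda D_j, \tag{19}$$

$$d_C(y)^\Delta\le-\lambda d_C(y)+M\lambda\big(\max_jr_j^{m+2}+\alpha+\alpha\,d_C(y)\big), \tag{20}$$

after a time that does not depend on the trajectory.

Given $\varepsilon\in(0,1)$, inequality (19) and Lemma 2.1 show that

$$r_j(t)\le\max\Big\{2\varepsilon,\ r_j(t_*)\exp\Big(-c(\varepsilon)\int_{t_*}^t\lambda\Big)\Big\}\qquad(t\ge t_*), \tag{21}$$

for all $t_*$ that are large in terms of $\varepsilon$. Hence $r_j\to0$, and then $d_C(y)\to0$ by (20).

Suppose that $\|u\|<2$ from a large time $t_*$ on. Then $D_j=\sigma_j^m\le r_j^m$. Put $c_*=\frac12(\kappa_0/4)^{1/m}$. By (19), $(\log r_j)^\Delta\ge0$ whenever $r_j\le2c_*\lambda^{1/m}$. Apply Lemma 2.1 to $-\log r_j$, with $\ell=-\log(2c_*\lambda(t)^{1/m})$ and $\delta=\log2$. As $\lambda$ is nonincreasing, we obtain

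$$r_j(t)\ge\min\{r_j(t_*),\ c_*\lambda(t)^{1/m}\}\qquad(t\ge t_*). \tag{22}$$

Call a trajectory *$\delta$-prepared at $t_*$* if

$$t_*\ge1/\delta,\qquad d_C(y(t_*))<\delta,\qquad c_*\lambda(t_*)^{1/m}\le r_j(t_*)<\delta\quad\forall j.$$

We have shown that, for each $\delta>0$, every trajectory in (ii) is $\delta$-prepared at all large times.

From now on, the trajectory is $\delta$-prepared at $t_*$, and $t\ge s\ge t_*$. The symbol $o(1)$ denotes quantities tending to zero with $\delta$, uniformly in these times and in the trajectory. By (20)–(22) and Lemma 2.1,

$$r_j=o(1),\qquad d_C(y)=o(1),\qquad r_j\ge c_*\lambda^{1/m}.$$

In particular, $\chi(u)=1$ and $\Pi u=0$ when $\delta$ is small.

*Step 2: the new time.* Define $\tau(t)=\varepsilon_0\int_0^t\lambda\chi(u)\sigma_0^{m+2}$, so that $\tau^\Delta=o(1)$. By (19),

$$(r_0^2)^\Delta\ge2r_0^2(\log r_0)^\Delta\ge\kappa_0c_*^2\lambda^{2+2/m}-M\tau^\Delta.$$

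Integrating, and using $\alpha\lambda=o(1)\lambda^{2+2/m}$, we get

$$\int_s^t\alpha\lambda=o(1)\big(1+\tau(t)-\tau(s)\big). \tag{23}$$

Thus $\tau\to\infty$ by (H). In view of (18), the equation for $y$ reads

$$y^\Delta=-\lambda(y-P_Cy)+\tau^\Delta X(y)+e, \tag{24}$$

where

$$e=\frac{m\lambda}{m+2}\sum_{j=0}^\nu\big(\sigma_j^{m+2}-\sigma_0^{m+2}\big)W_j\nabla W_j-\alpha\lambda F_0y.$$

*Step 3: synchronization.* Put $\bar\sigma=\max_j\sigma_j$ and $f=\max_{j,l}(\log\sigma_j-\log\sigma_l)$. Integrating (20) bounds $\int_s^t\lambda d_C(y)$. Combining this bound with (23) and (24), we obtain

$$\int_s^t\|y^\Delta\|\le o(1)+M\int_s^t\lambda\bar\sigma^{m+2}. \tag{25}$$

By Lemma 2.3,

$$(\log\sigma_j-\log\sigma_l)^\Delta=-\lambda(\sigma_j^m-\sigma_l^m)(1+O(\lambda))+O(\|y^\Delta\|).$$

Fix $\varepsilon>0$, suppose that $f(t)>\varepsilon$, and let $(j,l)$ attain the maximum defining $f(t+h)$. Then $f^\Delta\le(\log\sigma_j-\log\sigma_l)^\Delta$ at time $t$. Each amplitude changes by a factor $1+o(1)$ in one step. Hence, at time $t$,

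$$\sigma_j\ge(1-o(1))\bar\sigma,\qquad\sigma_l\le(\exp(-\varepsilon)+o(1))\bar\sigma.$$

For small $\delta$, it follows that $f^\Delta\le-c(\varepsilon)\lambda\bar\sigma^m+M\|y^\Delta\|$.

Since $\bar\sigma=o(1)$, estimate (25) gives $f(t)-f(s)\le\varepsilon-(\tau(t)-\tau(s))$ on intervals where $f>\varepsilon$. By Lemma 2.1,

$$f(t)\le\varepsilon+\max\{2\varepsilon,\ f(t_*)-\tau(t)+\tau(t_*)\}.$$

Therefore $f\to0$ along every trajectory in (ii). Moreover, $f=o(1)$ on $[t_*,\infty)$ if $f(t_*)<\delta$.

*Step 4: tracking.* Assume also that $f(t_*)<\delta$. Then $\sigma_j=(1+o(1))\sigma_0$ for all $j$, and (23) gives

$$\int_s^t\|e\|=o(1)\big(1+\tau(t)-\tau(s)\big).$$

The curve $\zeta(t)=\varphi_{\tau(t)-\tau(s)}(P_Cy(s))$ stays in $C$ and satisfies $\zeta^\Delta=\tau^\Delta(X(\zeta)+o(1))$. The first term in (24) does not increase the distance to any point of $C$. Hence

$$\|y-\zeta\|^\Delta\le M\tau^\Delta\|y-\zeta\|+\|e\|+o(1)\tau^\Delta.$$

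Gronwall's inequality and $r_j=o(1)$ yield

$$\|u(t)-(\zeta(t),0)\|\le o(1)(1+T)\exp(MT)\qquad\text{if }\tau(t)-\tau(s)\le T. \tag{26}$$

By Steps 1 and 3, we may take $\delta$ arbitrarily small by increasing $t_*$. This proves (17). ∎

Call a nonempty compact invariant set $\Lambda\subset C$ an *attractor* if, for some $\varepsilon>0$, we have $\operatorname{dist}(\varphi_T(y),\Lambda)\to0$ as $T\to\infty$, uniformly on

$$U=\{y\in C:\operatorname{dist}(y,\Lambda)\le\varepsilon\}.$$

**Corollary 3.2** *Take the problem, schedule and regularizer of Theorem 3.4 (ii). For the iteration, assume also that $h_k\lambda_k(L+\alpha_kK)<1$ for all $k$, which holds after deleting finitely many terms. For every attractor $\Lambda$, there is a nonempty open set of initial points for which $\operatorname{dist}(u(t),\Lambda\times\{0\})\to0$. If $\Lambda$ is an equilibrium or a periodic orbit, the set of cluster points of these trajectories equals $\Lambda\times\{0\}$.*

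*Proof* Choose $T>0$ such that $\varphi_{T'}(U)$ lies within $\varepsilon/2$ of $\Lambda$ for all $T'\ge T$. Choose $\delta$ so small that $h\tau^\Delta\le1$ and that the bound (26), with $T+1$ in place of $T$, is at most $\varepsilon/2$.

For large $t_*$, consider the $\delta$-prepared states with $f(t_*)<\delta$ and $\operatorname{dist}(y(t_*),\Lambda)<\varepsilon$. They contain a nonempty open set, as one sees by taking $y\in\Lambda$ and all $\sigma_j$ equal and small. The map $u(0)\mapsto u(t_*)$ is a homeomorphism, being either the solution map of a globally Lipschitz equation or a composition of maps of the form "identity minus a contraction". Hence these states are reached from a nonempty open set of initial points.

For such a trajectory, (26) inductively gives times $s_0=t_*<s_1<\cdots$ with

$$T\le\tau(s_{n+1})-\tau(s_n)\le T+1,\qquad P_Cy(s_n)\in U.$$

Applying (17) from the times $s_n$, over arbitrarily long intervals, shows that $u(t)$ approaches $\Lambda\times\{0\}$. By (17) and $h\tau^\Delta\to0$, the set of cluster points of $y$ is forward invariant under $\varphi$. This gives the last claim. ∎

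### 3.4 The discrete scheme as a descent-ascent method

In discrete time, wrong limits already occur for the Lagrangian of a convex program in two variables.

**Corollary 3.3** *Let $h_k\equiv1$, and let $(\alpha_k,\lambda_k)$ satisfy (H) and (C2). There is a convex function $\Psi:\mathbb R^2\to\mathbb R$ with Lipschitz gradient such that the Lagrangian $\Psi(y,x')-x'x''$ of the problem $\min\{\Psi(y,x'):x'=0\}$ has the set of saddle points $[-1,1]\times\{(0,0)\}$, and the iteration*

$$\begin{aligned}
y_{k+1}&=y_k-\lambda_k\big(\partial_y\Psi(y_k,x_k')+\alpha_ky_k\big),\\
x'_{k+1}&=x'_k-\lambda_k\big(\partial_{x'}\Psi(y_k,x_k')-x''_k+\alpha_kx'_k\big),\\
x''_{k+1}&=x''_k-\lambda_k\big(x'_k+\alpha_kx''_k\big)
\end{aligned}$$

*converges to the saddle point $(1,0,0)$, of maximal norm, whenever $(x'_0,x''_0)\ne(0,0)$.*

*Proof* This is (3) for the problem of Theorem 3.2 with $C=[-1,1]$, $p_n\equiv1$, $F=I$ and $x=x'+ix''$. ∎

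## 4 Examples

**Example 4.1** Let $\lambda=(t+1)^{-p}$ and $\alpha=(t+1)^{-q}$, with $k$ in place of $t$ for the iteration. Here $p,q>0$ and $p+q<1$. All parameter assumptions of [1, Theorems 3.2 and 3.3] other than (4) then hold. The behaviour is as follows.

| Problems | Exponents | Conclusion |
|---|---|---|
| all | $q<p$ | all trajectories converge to $u^\dagger$ [1] |
| all | $q=p$ | trajectories approaching $\Omega$ converge to $u^\dagger$ |
| all | $q>p$ | some problem in $\mathbb R^3$ has wrong limits |
| as in Theorem 3.3 | $q<(1+2/m)p$ | all trajectories converge to $u^\dagger$ |
| as in Theorem 3.3 | $q>(1+2/m)p$ | every flow in Theorem 3.4 is realized |

For instance, [1, Example 4.3] uses $(p,q)=(0.5,0.3)$. If the two exponents are exchanged, Theorem 3.4 applies for every $m>3$.

**Example 4.2** Let $Y=\ell^2$ with its standard basis $(e_j)$, let $C$ be the closed unit ball, and let $F=I$. Let $p_n$ run along the quarter circle from $e_j$ to $e_{j+1}$ in $j$ equal steps, for $j=1,2,\dots$. For any schedule satisfying (C2), Theorem 3.2 gives a problem on which, whenever $x(0)\ne0$,

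$$d(u(t))\to0,\qquad u(t)\rightharpoonup u^\dagger=0,\qquad\|u(t)\|\to1.$$

Here the weak limit is the correct one, but strong convergence fails.

**Example 4.3** Take $F=I$ and a schedule as in Corollary 3.2. With $C=[-2,2]$ and $X(y)=y-y^3$, we obtain a problem in $\mathbb R^5$ with $u^\dagger=0$. Each of the solutions $(\pm1,0)$ is the limit for a nonempty open set of initial points.

With $C=\{|y|\le2\}\subset\mathbb C$ and $X(y)=(1+i-|y|^2)y$, we obtain a problem in $\mathbb R^8$. An open set of its trajectories approaches a circle of solutions and goes around it forever.

By Theorem 3.3, all trajectories of these same two problems converge to $0$ under any schedule with $\lambda^{1+2/m}/\alpha\to0$.

## 5 Conclusion

The balance between step size and regularization governs which solution is selected, even when the trajectory approaches the solution set. Among schedules satisfying (H), wrong strong limits are possible exactly under (C2). For problems with growth of order $m+2$ and with $B$ monotone and constant on the solution set, the critical size of $\alpha$ is $\lambda^{1+2/m}$. Below it, for nonincreasing steps and product regularizers, arbitrary smooth flows on a finite-dimensional compact convex solution set can be realized. We have not decided the borderline case $\alpha\asymp\lambda^{1+2/m}$, nor whether wrong limits can occur in the plane.
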